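# When Is Regret Logarithmic? The Exact Condition and the Minimax Constant for Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Several conditions are known to give logarithmic regret in online convex optimization (OCO). They include strong convexity, exp-concavity, and Lipschitz continuity together with strong convexity relative to a reference function. None of them is necessary.

We show that a bounded class of convex losses in finite dimension has logarithmic minimax regret if and only if it is mixable, and if and only if it has logarithmic regret against i.i.d. losses. For smooth, nondegenerate classes with interior minimizers, we identify the exact coefficient of $\log T$ as the value of a deterministic control problem on matrices. One modification of follow the leader attains this coefficient on all such classes, without knowing the class. Finally, the adversarial coefficient is at most $d$ times the i.i.d. coefficient in dimension $d$, and the ratio can be as large as $(1-\varepsilon)d/2$ for any $\varepsilon>0$.

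## 1 Introduction

Online convex optimization is a repeated game. In round $t$ a player commits to a point $x_t$ of a convex set $\mathcal X\subseteq\mathbb R^d$, then sees a convex loss $f_t$ and pays $f_t(x_t)$. After $T$ rounds the player is judged by
$$
\mathrm{Regret}_T:=\sum_{t=1}^T f_t(x_t)-\min_{z\in\mathcal X}\sum_{t=1}^T f_t(z).
$$
Lipschitz losses allow regret $O(\sqrt T)$ (Zinkevich, 2003). If they are also strongly convex or exp-concave, this improves to $O(\log T)$ (Hazan et al., 2007).

Zhou et al. (2020) sought conditions for logarithmic regret beyond these two. They proved that *follow the leader* (FTL) has regret at most $\frac{L^2}{2M}(\log T+1)$ when the losses are $L$-Lipschitz continuous and $M$-strongly convex relative to a common reference function. This bound involves neither a norm nor the dimension, whereas the bound for $\alpha$-exp-concave losses is of order $\frac d\alpha\log T$.

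Two questions lie behind these results. Exactly which classes of convex losses have logarithmic regret? And what is the true coefficient of $\log T$, of which both bounds are estimates?

**Our results.** Let $V_T$ be the minimax regret of a class of losses. Let $V_T^{\rm iid}$ be its minimax expected regret against i.i.d. losses with an unknown law.

1. *The condition* (Theorem 3.1). For every bounded class of continuous convex losses, $V_T=O(\log T)$ holds if and only if $V_T^{\rm iid}=O(\log T)$, and if and only if the class is mixable. Regret $o(\log T)$ is possible only when all losses share a minimizer.
2. *The constant* (Theorem 4.3). For smooth, nondegenerate classes with interior minimizers, $V_T=(\kappa/2+o(1))\log T$. Here $\kappa$ is the largest growth rate of an explicit integral of gradient covariances against accumulated curvature. A single algorithm with no class-dependent parameters attains it.
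3. *The price of an adversary* (Theorems 5.1 and 5.3). The i.i.d. constant satisfies $\kappa_{\rm iid}\le\kappa\le d\,\kappa_{\rm iid}$, and the factor $d$ is optimal up to a factor of two. There are classes whose regret is about $\frac12\log T$ against i.i.d. losses and at least about $\frac d4\log T$ against an adversary. Moreover, FTL can miss the minimax constant by a factor proportional to the dimension.

### 1.1 Related Work

Mixability and the aggregating algorithm are due to Vovk (1990, 1998). Mixability characterizes constant regret against finitely many experts with arbitrary, changing advice; see also Haussler et al. (1998). In binary games it also characterizes the existence of predictive complexity (Kalnishkan et al., 2004). Our converse starts from a different hypothesis: the comparator is a fixed point, the losses are i.i.d., and the regret may grow.

Van Erven et al. (2012) expressed the mixability constant of smooth proper losses through the curvature of the Bayes risk. Van Erven et al. (2015) related mixability to the central condition of statistical learning. The second half of our proof of necessity follows these two ideas.

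Abernethy et al. (2009) showed that a smooth Bayes risk is sufficient for logarithmic regret in OCO, and that a kink in it forces regret of order $\sqrt T$. Huang et al. (2017) obtained logarithmic regret from curvature of the feasible set. A recent preprint on U-calibration (arXiv:2612.25866) studies the minimax regret of individual proper losses. Its general bounds leave a logarithmic gap, which is the scale studied here.

Exact constants are known for particular games. These include log loss (Xie and Barron, 2000), square losses (Takimoto and Warmuth, 2000; Koolen et al., 2014), and the Euclidean game with prescribed gradient and curvature bounds (Abernethy et al., 2008). Yamanishi (1998) gave bounds proportional to the dimension for parametric prediction with general losses. Our adversary makes the current leader optimal in expectation, in the spirit of the lower bounds for quadratic games.

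The i.i.d. constant is the trace in the information criterion of Takeuchi (1976). Its role in sequential prediction is known for misspecified exponential families (Grünwald and de Rooij, 2005; Grünwald and Kotłowski, 2010), and we derive it by standard methods. To our knowledge, the adversarial formula, its attainment by a class-independent algorithm, and its separation from the i.i.d. constant are new.

## 2 Formal Definitions

Let $\mathcal X\subseteq\mathbb R^d$ be compact and convex with nonempty interior. A **class** is a nonempty family $\mathcal F$ of continuous convex functions on $\mathcal X$ such that $\max f-\min f\le B$ for some $B$ and all $f\in\mathcal F$. A **mixture** is a finitely supported probability distribution on $\mathcal F$. Define
$$
V_T:=\inf_{\text{player}}\ \sup_{f_1,\dots,f_T\in\mathcal F}\mathrm{Regret}_T,
\qquad
V_T^{\rm iid}:=\inf_{\text{player}}\ \sup_{\text{mixtures }P}\ \mathbb E_{P^{\otimes T}}\,\mathrm{Regret}_T .
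$$
The player may know $\mathcal F$ and $T$. By convexity, randomization does not help it. Clearly $V_T^{\rm iid}\le V_T$.

For a differentiable convex function $R$, write $D_R(y,x):=R(y)-R(x)-\langle\nabla R(x),y-x\rangle$. A convex function $f$ is **$L$-Lipschitz continuous** and **$M$-strongly convex relative to $R$** if, for all $x,y\in\mathcal X$ and $g\in\partial f(x)$,
$$
\langle g,x-y\rangle\le L\sqrt{2D_R(y,x)},
\qquad
f(y)\ge f(x)+\langle g,y-x\rangle+MD_R(y,x).
\tag{1}
$$
These notions come from Lu (2019) and Lu et al. (2018). We use the form given by Zhou et al. (2020). A function $f$ is **$\alpha$-exp-concave** if $e^{-\alpha f}$ is concave.

**Definition 2.1 (Mixability).** Let $\alpha>0$. A class $\mathcal F$ is **$\alpha$-mixable** if for every probability measure $\mu$ on $\mathcal X$ there is $x\in\mathcal X$ such that
$$
f(x)\le-\frac1\alpha\log\int e^{-\alpha f}\,d\mu,\qquad\forall f\in\mathcal F .
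$$
We denote the supremum of such $\alpha$ by $\alpha^*$, and set $\alpha^*:=0$ if there is none.

An $\alpha$-exp-concave class is $\alpha$-mixable, with $x$ equal to the mean of $\mu$.

Condition (1) implies exp-concavity with $\alpha=M/L^2$. Indeed, it gives
$$
f(y)\ge f(x)+\langle g,y-x\rangle+\tfrac\alpha2\langle g,x-y\rangle_+^2 .
$$
Hence $f''\ge\alpha(f')^2$ almost everywhere along any interior segment. The singular part of $f''$ is nonnegative, so $f'e^{-\alpha f}$ is nondecreasing along the segment. Thus (1) removes the dimension from the exp-concave bound, but does not enlarge the family of classes with logarithmic regret. Mixability does enlarge it.

**Example (A mixable class that is not exp-concave).** Let $\mathcal X$ be the Euclidean unit ball and let $c\in(0,1)$. Let $\mathcal F$ consist of all convex $1$-Lipschitz functions with $f(x+se_1)\le f(x)-cs$ whenever $s\ge0$ and both points lie in $\mathcal X$. This class contains nonconstant linear functions, which are not exp-concave.

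Suppose $\mu$ has mean $\bar x$ and variance $v:=\int\|z-\bar x\|^2d\mu(z)$. Then $v\le2(1-\|\bar x\|)$, so $x:=\bar x+\frac v2e_1$ is feasible. Take $\alpha:=c/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$ and $\mathrm{Var}_\mu f\le v$,
$$
-\frac1\alpha\log\int e^{-\alpha f}d\mu\ \ge\ \int f\,d\mu-\alpha v\ \ge\ f(\bar x)-\frac{cv}2\ \ge\ f(x).
$$

### 2.1 Conventions

Norms are Euclidean for vectors and operator norms for matrices. The closed ball with center $x$ and radius $r$ is $\mathbb B(x,r)$. We write $F_t:=f_1+\dots+f_t$, and use $1/0=\infty$ and $1/\infty=0$. Unless stated otherwise, $O(\cdot)$ and $o(\cdot)$ may depend on $\mathcal X$ and $\mathcal F$, but not on the sequence of losses.

## 3 The Condition for Logarithmic Regret

Our first result assumes no differentiability and allows minimizers on the boundary.

**Theorem 3.1.** *Let $\mathcal F$ be any class.*

*(a) We have $\displaystyle\liminf_{T\to\infty}\frac{V_T^{\rm iid}}{\log T}\ge\frac1{2\alpha^*}$.*

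*(b) If $\mathcal F$ is $\alpha$-mixable, then $V_T\le\frac d\alpha\log T+B$. If its members are also $G$-Lipschitz and $\mathcal X$ has diameter $\Delta$, then $V_T\le\frac d\alpha\log(1+2\Delta\sqrt T)+G$.*

*(c) If $\alpha^*=\infty$, then the members of $\mathcal F$ have a common minimizer.*

The main content is part (a). We show that regret $\gamma\log T$ bounds the curvature of the Bayes risk, including any singular part, by $2\gamma$ times the Fisher information. Part (b) is an application of the aggregating algorithm. The proof is in Appendix A.

**Corollary 3.2.** *Every class falls into exactly one of three cases.*

1. *The losses have a common minimizer, and $V_T=V_T^{\rm iid}=0$.*
2. *The class is mixable without a common minimizer, and both $V_T$ and $V_T^{\rm iid}$ are $\Theta(\log T)$.*
3. *The class is not mixable, and both $V_T/\log T$ and $V_T^{\rm iid}/\log T$ tend to infinity.*

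*For every uniformly Lipschitz class on an interval, $V_T/\log T\to1/(2\alpha^*)$.*

## 4 The Minimax Constant

For Lipschitz classes, Theorem 3.1 places the coefficient of $\log T$ between $1/(2\alpha^*)$ and $d/(2\alpha^*)$. We now determine it under smoothness assumptions.

### 4.1 Balanced Mixtures and Schedules

**Definition 4.1 (Regular class).** A class $\mathcal F$ is **regular** if the following hold:

- it is a compact subset of $C^2(\mathcal X)$;
- the Hessians of its members are positive definite and share a Lipschitz constant;
- for every mixture $P$, the minimizer of $\mathbb E_Pf$ is in the interior of $\mathcal X$.

For such a class there are $m,\ell,G>0$ with $mI\preceq\nabla^2f\preceq\ell I$ and $\|\nabla f\|\le G$ throughout. These numbers will affect only lower-order terms.

A mixture $P$ is **balanced at $x$** if $\mathbb E_P\nabla f(x)=0$. Let $\mathcal Z$ be the set of points at which some mixture is balanced. For $x\in\mathcal Z$, define
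$$
\mathcal C(x):=\Big\{\big(\mathbb E_P[\nabla f(x)\nabla f(x)^\top],\ \mathbb E_P\nabla^2f(x)\big):P\text{ is balanced at }x\Big\}.
$$
By compactness and Carathéodory's theorem, $\mathcal Z$ is a compact subset of the interior of $\mathcal X$, and each $\mathcal C(x)$ is compact. A pair $(\Sigma,A)\in\mathcal C(x)$ records noise $\Sigma$ that the adversary can create at $x$ and the curvature $A$ that comes with it.

A **schedule** at $x$ of length $K$ is a piecewise constant map $u\mapsto(\Sigma(u),A(u))$ from $[0,K)$ to $\mathcal C(x)$ with finitely many pieces. Its **value** is
$$
\int_0^K\operatorname{tr}\big(W(u)^{-1}\Sigma(u)\big)\,du,
\qquad\text{where}\quad
W(u):=I+\int_0^uA(s)\,ds .
\tag{2}
$$
Let $S_x(K)$ be the supremum of these values, and put
$$
\kappa(x):=\lim_{K\to\infty}\frac{S_x(K)}{\log K},
\qquad
\kappa:=\sup_{x\in\mathcal Z}\kappa(x).
$$

**Lemma 4.2.** *The limit $\kappa(x)$ exists and is finite. For any $\ell_x\ge\max_{f\in\mathcal F}\|\nabla^2f(x)\|$,*
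$$
\kappa(x)=\sup_{K>0}\frac{S_x(K)}{\log(1+\ell_xK)}.
$$

The lower bound requires the adversary to follow small movements of the leader. Call $x\in\mathcal Z$ a **corner** if the convex cone generated by $\{\nabla f(x):f\in\mathcal F\}$ contains no open half-space $\{w:\langle\nu,w\rangle>0\}$ with $\nu\neq0$.

An arbitrarily small enlargement removes all corners. If $\mathcal F$ is regular and $r>0$ is small, then $\{f+\langle b,\cdot\rangle:f\in\mathcal F,\ \|b\|\le r\}$ is regular. At each point of its set $\mathcal Z$, the origin lies in a ball contained in the convex hull of the gradients, so that point is not a corner.

### 4.2 Follow the Leader with a Drift Correction

FTL pays for every gradient, whether it is noise or a persistent drift. A drift can be predicted, and Algorithm 1 takes a small step to profit from it.

---

**Algorithm 1.** Follow the Leader with a Drift Correction

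Choose any $y_0\in\mathcal X$. For $j=1,2,\dots$, let $\mathcal I_j:=\{(j-1)^2+1,\dots,j^2\}$. In each round $t\in\mathcal I_j$:

1. Set $u_t:=\sum_{s\in\mathcal I_j,\ s<t}g_s$.
2. Play the Euclidean projection $x_t$ of $y_{t-1}-j^{-5/2}u_t$ onto $\mathcal X$.
3. Observe $f_t$. Set $g_t:=\nabla f_t(y_{t-1})$ and $y_t:=\arg\min_{\mathcal X}F_t$.

---

**Theorem 4.3.** *Let $\mathcal F$ be regular.*

*(a) Algorithm 1 has $\mathrm{Regret}_T\le(\kappa/2+o(1))\log T$, uniformly over all sequences in $\mathcal F$.*

*(b) If $x\in\mathcal Z$ is not a corner, then $\liminf_{T\to\infty}V_T/\log T\ge\kappa(x)/2$.*

*In particular, if $\mathcal F$ has no corners, then*
$$
\lim_{T\to\infty}\frac{V_T}{\log T}=\frac\kappa2 .
$$

For (a), the correction makes a long stretch of rounds unprofitable for the adversary unless most blocks $\mathcal I_j$ are nearly balanced. In that case the leader barely moves, and the regret is nearly at most half the value of a schedule. For (b), the adversary follows a schedule while rebalancing each mixture at the current leader. Lemma 4.2 and Theorem 4.3 are proved in Appendix B.

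### 4.3 Comparison with Known Bounds

The two bounds from the introduction correspond to two ways of estimating (2).

Suppose first that (1) holds throughout $\mathcal F$. Apply its first inequality to $f$ and its second to any $\tilde f\in\mathcal F$, and let $y\to x$. This gives $\nabla f(x)\nabla f(x)^\top\preceq\frac{L^2}M\nabla^2\tilde f(x)$. Hence $\nabla f(x)^\top\bar A^{-1}\nabla f(x)\le L^2/M$ for every average $\bar A$ of Hessians at $x$. The integrand in (2) is therefore at most $L^2/(Mu)$, and $\kappa\le L^2/M$.

Suppose instead that $\Sigma\preceq cA$ for all pairs. Since $\frac{d}{du}\log\det W=\operatorname{tr}(W^{-1}A)$, every schedule has value at most $c\log\det W(K)$. Thus
$$
\kappa\le c\,d .
\tag{3}
$$
For $\alpha$-exp-concave losses we may take $c=1/\alpha$.

## 5 Stochastic and Adversarial Losses

For a regular class, define
$$
\kappa_{\rm iid}:=\sup\{\operatorname{tr}(A^{-1}\Sigma):x\in\mathcal Z,\ (\Sigma,A)\in\mathcal C(x)\}.
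$$
This is the growth rate of (2) when only constant schedules are allowed. The proofs for this section are in Appendix C.

### 5.1 When the Two Constants Agree

**Theorem 5.1.** *For every regular class, $V_T^{\rm iid}/\log T\to\kappa_{\rm iid}/2$, and Algorithm 1 attains this limit. Moreover, $\kappa_{\rm iid}\le\kappa\le d\,\kappa_{\rm iid}$.*

**Corollary 5.2.** *Let $\mathcal F$ be regular, possibly with corners. Suppose that $d=1$, or that for each $x\in\mathcal Z$ all pairs in $\mathcal C(x)$ have the same matrix $A$. Then $\kappa=\kappa_{\rm iid}$ and $V_T/\log T\to\kappa_{\rm iid}/2$.*

The corollary covers every regular class of the form $\{h+\langle g,\cdot\rangle:g\in\mathcal G\}$. It also gives the constant of the nonsmooth class of all losses $h+\varphi$, where $\varphi$ is convex and has a subgradient in $\mathcal G$ at every point. Indeed, this class contains the former one, and linearizing $\varphi$ at the played point can only increase the regret.

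**Example (Poisson losses).** Let $f_y(x):=e^x-yx$ for $y\in[a,b]$, where $0<a<b$. Let $\mathcal X$ contain $[\log a,\log b]$ in its interior. A mixture is balanced at $x$ when $\mathbb Ey=e^x=:\theta$. Its curvature is then $\theta$, and its largest possible variance is $(\theta-a)(b-\theta)$. Maximizing the ratio over $\theta$ gives
$$
V_T=\Big(\tfrac12\big(\sqrt b-\sqrt a\big)^2+o(1)\Big)\log T .
$$
In contrast, every reference function in (1) has $L^2/M\ge\sup(f_y')^2/f_y''\ge(b-a)^2/a$. This exceeds $\kappa$ by a factor of at least $(1+\sqrt{b/a})^2$.

### 5.2 When They Differ

In higher dimensions the adversary can create noise in one direction after another, each time choosing a direction in which little curvature has accumulated. A fixed distribution cannot imitate this.

**Theorem 5.3.** *For every $d\ge1$ and $\varepsilon\in(0,1)$ there is a regular class of $2d$ quartic polynomials on the unit ball of $\mathbb R^d$ such that*
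$$
\frac12\le\lim_{T\to\infty}\frac{V_T^{\rm iid}}{\log T}\le\frac{1+\varepsilon}2,
\qquad
\liminf_{T\to\infty}\frac{V_T}{\log T}\ge\frac{(1-\varepsilon)d}4 .
$$

A variant of this class shows that the correction in Algorithm 1 cannot be dropped.

**Corollary 5.4.** *For every $d\ge1$ and $\varepsilon\in(0,1)$ there is a regular class in $\mathbb R^{3d}$ on which Algorithm 1 has regret at most $(\frac12+\varepsilon+o(1))\log T$, while the worst-case regret of FTL is at least $(\frac{(1-\varepsilon)d}4-o(1))\log T$.*

## 6 Conclusions and Discussion

For bounded convex losses in finite dimension, mixability decides whether the regret is logarithmic, and the answer is the same for stochastic and adversarial losses. The leading constants can nevertheless differ by a factor of order $d$. On regular classes without corners, Algorithm 1 attains both.

Theorem 4.3 has narrower scope than Theorem 3.1. It does not cover active constraints or singular Hessians, its lower bound is proved only away from corners, and its $o(\log T)$ term is not explicit. Extending the formula to those cases remains open. So does the exact supremum of $\kappa/\kappa_{\rm iid}$, which we have placed between $d/2$ and $d$.

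## A Proofs for Section 3

### A.1 A Bayesian Lower Bound

Fix distinct $\phi_1,\dots,\phi_k\in\mathcal F$. For a probability vector $p$, define the negative Bayes risk
$$
\Psi(p):=-\min_{x\in\mathcal X}\sum_ip_i\phi_i(x).
$$
This function is convex and Lipschitz.

**Lemma A.1.** *Let $\theta\mapsto p(\theta)$ be an affine map from a compact convex set to the positive probability vectors, and let $\psi(\theta):=\Psi(p(\theta))$. Draw $\theta$ from a prior, and then draw losses i.i.d. from $p(\theta)$. If $\hat\theta_n$ is the posterior mean after $n$ losses, then*
$$
\liminf_{T\to\infty}\frac{V_T^{\rm iid}}{\log T}\ \ge\ \liminf_{n\to\infty}\ n\,\mathbb E\big[\psi(\theta)-\psi(\hat\theta_n)\big].
$$

*Proof.* Given the first $n$ losses, the next one has law $p(\hat\theta_n)$. So any player pays at least $-\mathbb E\psi(\hat\theta_n)$ in expectation in round $n+1$. Comparing with a minimizer of the mean loss under $p(\theta)$ gives $\mathbb E\min F_T\le-T\,\mathbb E\psi(\theta)$. Hence
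$$
V_T^{\rm iid}\ge\sum_{n=0}^{T-1}\mathbb E\big[\psi(\theta)-\psi(\hat\theta_n)\big].
$$
The terms are nonnegative by Jensen's inequality. Comparison with the harmonic series finishes the proof. ∎

### A.2 Proof of Theorem 3.1(a)

Let $\gamma:=\liminf_TV_T^{\rm iid}/\log T$, and assume $\gamma<\infty$. Fix any $\alpha>0$ with $2\gamma\alpha\le1$. It suffices to show that $\mathcal F$ is $\alpha$-mixable.

**Step 1: curvature of the Bayes risk.** Let $p(\theta)$, for $\theta\in[0,1]$, be a nonconstant segment of positive probability vectors. Its Fisher information is $\mathcal J(\theta)=\sum_i\dot p_i^2/p_i(\theta)$. Take a prior with a continuous density $\pi$ of compact support in $(0,1)$.

Following Schervish (1989), we decompose $\psi$ into thresholds. There is a finite nonnegative measure $\psi''$ on $(0,1)$ such that $\psi(\theta)$ equals an affine function plus $\int(\theta-c)_+\,\psi''(dc)$. Therefore
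$$
\mathbb E\big[\psi(\theta)-\psi(\hat\theta_n)\big]=\int r_n(c)\,\psi''(dc),
\qquad
r_n(c):=\mathbb E\big[(\theta-c)_+-(\hat\theta_n-c)_+\big].
$$
Fix $c\in(0,1)$, and let $E$ be the event $\hat\theta_n>c$. Since $\mathbb E(\hat\theta_n-c)_+=\mathbb E[(\theta-c)\mathbf 1_E]$,
$$
r_n(c)=\mathbb E\big[(\theta-c)_+\mathbf 1_{E^c}+(c-\theta)_+\mathbf 1_E\big].
$$
Substitute $\theta=c\pm u/\sqrt n$, and write $Q_\pm:=p(c\pm u/\sqrt n)^{\otimes n}$. Using $Q_+(E^c)+Q_-(E)\ge1-\mathrm{TV}(Q_+,Q_-)$, we get
$$
n\,r_n(c)\ge\int_0^\infty u\,\min_\pm\pi\big(c\pm u/\sqrt n\big)\,\big(1-\mathrm{TV}(Q_+,Q_-)\big)\,du .
$$
The integrand is read as zero when either parameter leaves $[0,1]$.

For fixed $u$, a Taylor expansion and the central limit theorem show that $\Lambda:=\log(dQ_+/dQ_-)$ converges in law under $Q_-$ to $N(-2u^2\mathcal J(c),\,4u^2\mathcal J(c))$. Thus, with $\xi$ standard normal,
$$
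1-\mathrm{TV}(Q_+,Q_-)=\mathbb E_{Q_-}\min\{1,e^\Lambda\}\ \longrightarrow\ 2\,\mathbb P\big(\xi>u\sqrt{\mathcal J(c)}\big).
$$
Since $\int_0^\infty2u\,\mathbb P(\xi>u)\,du=\frac12$, Fatou's lemma gives $\liminf_nn\,r_n(c)\ge\pi(c)/(2\mathcal J(c))$ for every $c$. A second use of Fatou's lemma, together with Lemma A.1, yields
$$
\gamma\ge\int\frac{\pi(c)}{2\mathcal J(c)}\,\psi''(dc).
$$
As $\pi$ is arbitrary, $\psi''(dc)\le2\gamma\,\mathcal J(c)\,dc\le\alpha^{-1}\mathcal J(c)\,dc$ as measures.

Now $\mathcal J$ is the second derivative of $\mathrm{Ent}(p):=\sum_ip_i\log p_i$ along the segment. The segment was arbitrary, so $\mathrm{Ent}/\alpha-\Psi$ is convex on the positive probability vectors.

**Step 2: mixability.** The convex functions $\Psi$ and $\mathrm{Ent}/\alpha-\Psi$ have a differentiable sum, so both are differentiable within the open simplex. Let $p$ be positive, and let $x_p$ minimize $\sum_ip_i\phi_i$. The vector $-(\phi_i(x_p))_i$ is a subgradient of $\Psi$ at $p$, so it represents the derivative. The tangent inequality for $\mathrm{Ent}/\alpha-\Psi$ gives, for positive $q$ and $z\in\mathcal X$,
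$$
-\sum_iq_i\phi_i(z)\le\Psi(q)\le-\sum_iq_i\phi_i(x_p)+\frac1\alpha\sum_iq_i\log\frac{q_i}{p_i}.
$$
Choosing $q_i$ proportional to $p_ie^{\alpha(\phi_i(x_p)-\phi_i(z))}$ turns this into
$$
\sum_ip_i\,e^{\alpha(\phi_i(x_p)-\phi_i(z))}\le1 .
\tag{4}
$$
Let $\mu$ be a probability measure on $\mathcal X$, and set $w_i:=-\frac1\alpha\log\int e^{-\alpha\phi_i}d\mu$. Integrating (4) over $z$ and applying Jensen's inequality gives $\sum_ip_i(\phi_i(x_p)-w_i)\le0$. By continuity, $\min_x\sum_ip_i(\phi_i(x)-w_i)\le0$ for all probability vectors $p$.

The minimax theorem now provides $x\in\mathcal X$ with $\phi_i(x)\le w_i$ for all $i$. Hence the compact sets $\{x:f(x)\le-\frac1\alpha\log\int e^{-\alpha f}d\mu\}$, for $f\in\mathcal F$, have the finite intersection property. Any point of their intersection satisfies Definition 2.1. ∎

### A.3 Proof of Theorem 3.1(b) and (c)

In round $t$, apply mixability to the measure with density proportional to $e^{-\alpha F_{t-1}}$, and play the resulting point. The inequalities telescope to
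$$
\sum_{t=1}^Tf_t(x_t)\le-\frac1\alpha\log\frac{\int_{\mathcal X}e^{-\alpha F_T}}{\operatorname{vol}\mathcal X}.
$$
We use the volume argument of Blum and Kalai (1999) and Hazan et al. (2007). For $z\in\mathcal X$, the set $(1-\frac1T)z+\frac1T\mathcal X$ has relative volume $T^{-d}$, and $F_T\le F_T(z)+B$ on it. This proves the first bound.

For the second bound we aggregate local gradient methods, in the spirit of Gaillard and Gerchinovitz (2015). Take a $T^{-1/2}$-net of $\mathcal X$ with at most $(1+2\Delta\sqrt T)^d$ points. From each point, run projected online subgradient descent with step size $\eta=1/(GT)$. The run started closest to $z$ has regret at most $\frac1{2\eta T}+\frac{\eta G^2T}2=G$ against $z$ (Zinkevich, 2003).

In each round, apply mixability to the exponentially weighted distribution over the current points of these runs. By the same telescoping, the player pays at most $\frac d\alpha\log(1+2\Delta\sqrt T)$ more than the best run.

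For (c), take $\mu$ uniform on $\mathcal X$ and let $\alpha\to\infty$. For each $f$, the right side of Definition 2.1 tends to $\min f$. So any limit point of the corresponding points $x$ minimizes every $f\in\mathcal F$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.2

The integrand in (2) is at most $G^2/(1+mu)$, so $S_x(K)=O(\log K)$.

Fix a schedule of length $K$ with value $v$ and matrix path $W_0$. Put $c_i:=(1+\ell_xK)^i$ and $\tau_i:=(c_i-1)/\ell_x$ for $i\ge0$, so that $\tau_{i+1}-\tau_i=c_iK$. Define the **repeated schedule** on $[0,\infty)$ by playing the given schedule on $[\tau_i,\tau_{i+1})$, slowed down by the factor $c_i$.

Its matrix path satisfies $W(\tau_i)\preceq c_iI$, and hence $W(\tau_i+c_is)\preceq c_iW_0(s)$. Each repetition therefore contributes at least $v$, and
$$
\int_0^T\operatorname{tr}\big(W(u)^{-1}\Sigma(u)\big)\,du\ \ge\ v\left(\frac{\log(1+\ell_xT)}{\log(1+\ell_xK)}-1\right).
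\tag{5}
$$
Thus the lower limit of $S_x(T)/\log(1+\ell_xT)$ is at least its supremum, which proves the lemma. ∎

### B.2 Movement of the Leader

Define $y_t$ and $g_t$ as in Algorithm 1, and put $H_t:=\nabla^2F_t(y_t)$. For $t\ge1$ we have $y_t\in\mathcal Z$ and $H_t\succeq mtI$.

**Lemma B.1.** *For $t\ge2$, we have $\|H_t-H_{t-1}\|=O(1)$ and*
$$
y_t-y_{t-1}=-H_{t-1}^{-1}g_t+O(t^{-2}).
\tag{6}
$$
*Moreover,*
$$
\sum_{t=1}^Tf_t(y_{t-1})-\min F_T=\frac12\sum_{t=2}^Tg_t^\top H_{t-1}^{-1}g_t+O(1).
\tag{7}
$$

*Proof.* Let $\delta:=y_t-y_{t-1}$. Since $\nabla F_t(y_{t-1})=g_t$ and $\nabla F_t(y_t)=0$, strong convexity gives $\|\delta\|\le G/(mt)$. The Hessian of $F_t$ is $O(t)$-Lipschitz, so it equals $H_{t-1}+O(1)$ on the segment from $y_{t-1}$ to $y_t$. This proves the first claim. It also gives $-g_t=H_{t-1}\delta+O(1/t)$, which implies (6).

Expanding $F_t$ around $y_t$,
$$
F_t(y_{t-1})-F_t(y_t)=\tfrac12\delta^\top H_{t-1}\delta+O(t^{-2})=\tfrac12g_t^\top H_{t-1}^{-1}g_t+O(t^{-2}).
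$$
The left side equals $f_t(y_{t-1})+\min F_{t-1}-\min F_t$. Summing over $t$ gives (7). ∎

### B.3 Proof of Theorem 4.3(a)

**Step 1: the gain from the correction.** Let $U_j:=\sum_{t\in\mathcal I_j}g_t$. In block $j$ the correction has norm $O(j^{-3/2})$. Since $\mathcal Z$ has positive distance from the boundary, the projection is inactive after $O(1)$ blocks. From then on,
$$
f_t(x_t)\le f_t(y_{t-1})-j^{-5/2}\langle g_t,u_t\rangle+O(j^{-3}).
$$
We have $2\sum_{t\in\mathcal I_j}\langle g_t,u_t\rangle=\|U_j\|^2-\sum_{t\in\mathcal I_j}\|g_t\|^2$ and $|\mathcal I_j|=2j-1$. Therefore
$$
\sum_{t\in\mathcal I_j}\big(f_t(x_t)-f_t(y_{t-1})\big)\le-\tfrac12j^{-5/2}\|U_j\|^2+O(j^{-3/2}).
$$
The errors are summable, and a final incomplete block contributes at most $O(1)$. By (7),
$$
2\,\mathrm{Regret}_T\le\sum_{t=2}^Tg_t^\top H_{t-1}^{-1}g_t-\sum_{j\le\sqrt T}j^{-5/2}\|U_j\|^2+O(1).
\tag{8}
$$

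**Step 2: one epoch.** Fix $K>0$. In the rest of this proof, constants may depend on $K$. For an integer $n$, let $n':=\lfloor n\sqrt{1+mK}\rfloor$ and $N:=n^2$. The blocks $n<j\le n'$ form an *epoch*, whose contribution to (8) is
$$
E_n:=\sum_{N<t\le n'^2}g_t^\top H_{t-1}^{-1}g_t-\sum_{n<j\le n'}j^{-5/2}\|U_j\|^2 .
$$
We claim that, uniformly over loss sequences,
$$
E_n\le\kappa\log(1+\ell K)+o(1)\qquad(n\to\infty).
\tag{9}
$$
Suppose not. Then there are $\varepsilon>0$, integers $n\to\infty$, and a loss sequence for each of them, such that $E_n\ge\kappa\log(1+\ell K)+\varepsilon$.

The first sum in $E_n$ is $O(1)$. Since $E_n>0$, so is the second. By the Cauchy–Schwarz inequality,
$$
\sum_{n<j\le n'}\|U_j\|=O(n^{7/4})=o(N).
\tag{10}
$$

*The leader is almost constant.* Within a block, $H_{t-1}$ changes by $O(n)$, so its inverse changes by $O(n^{-3})$. By (6), the net displacement of the leader over block $j$ is $O(\|U_j\|/N+n^{-2})$. Over any part of a block it is $O(1/n)$. By (10), the leader stays within $o(1)$ of $y_N$ throughout the epoch.

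Pass to a subsequence along which $y_N\to x\in\mathcal Z$. Then, uniformly over the epoch,
$$
g_t=\nabla f_t(x)+o(1),\qquad H_{t-1}=\nabla^2F_{t-1}(x)+o(N).
\tag{11}
$$

*The blocks are almost balanced.* Let $\mathcal M$ be the convex hull of the triples $(\nabla f(x),\,\nabla f(x)\nabla f(x)^\top,\,\nabla^2f(x))$ with $f\in\mathcal F$. This set is compact. Let $(b_j,\Sigma_j,A_j)\in\mathcal M$ be the average of these triples over the losses in block $j$. By (10) and (11), $\sum_j|\mathcal I_j|\,\|b_j\|=o(N)$.

On $\mathcal M$, the distance from $(\Sigma,A)$ to $\mathcal C(x)$ is continuous and vanishes when $b=0$. So for every $\eta>0$ there is $C_\eta$ such that this distance is at most $\eta+C_\eta\|b\|$. Let $(\Sigma_j',A_j')$ be a nearest point of $\mathcal C(x)$ to $(\Sigma_j,A_j)$. It follows that
$$
\sum_j|\mathcal I_j|\,\big(\|\Sigma_j-\Sigma_j'\|+\|A_j-A_j'\|\big)=o(N).
\tag{12}
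$$

*The epoch defines a schedule.* Use the pairs $(\Sigma_j',A_j')$ in order, each for time $|\mathcal I_j|/(mN)$. This is a schedule at $x$ of length at most $K$. Let $W$ be its matrix path.

Take $t\in\mathcal I_j$, and take any $u$ in the time interval assigned to block $j$. From $\nabla^2F_N(x)\succeq mNI$, (11) and (12),
$$
H_{t-1}\succeq mN\,W(u)-o(N)I\succeq(1-o(1))\,mN\,W(u).
$$
Invert this inequality, evaluate it at $g_t$, average over $u$, and sum over the epoch. Using (11) and (12) again, we obtain
$$
E_n\le\int\operatorname{tr}\big(W(u)^{-1}\Sigma'(u)\big)\,du+o(1)\le S_x(K)+o(1).
$$
Lemma 4.2 gives $S_x(K)\le\kappa\log(1+\ell K)$, a contradiction. This proves (9).

**Step 3: summing the epochs.** Start from a large fixed $n$ and iterate $n\mapsto n'$. By time $T$ there are $(1+o(1))\log T/\log(1+mK)$ complete epochs. The remaining rounds contribute at most $O(1)$ to (8). Hence
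$$
\limsup_{T\to\infty}\ \sup_{f_1,\dots,f_T}\frac{\mathrm{Regret}_T}{\log T}\le\frac\kappa2\cdot\frac{\log(1+\ell K)}{\log(1+mK)}.
$$
The algorithm does not depend on $K$, so we may let $K\to\infty$. ∎

### B.4 Proof of Theorem 4.3(b)

We first show that finitely many mixtures can be rebalanced on a common ball.

**Lemma B.2.** *Suppose $x\in\mathcal Z$ is not a corner and $P^1,\dots,P^k$ are balanced at $x$. For every $\varepsilon>0$ there is a ball $\mathcal U\subseteq\mathbb B(x,\varepsilon)\cap\mathcal X$ of positive radius with the following property. For each $y\in\mathcal U$ and each $i$, some mixture $P^{i,y}$ is balanced at $y$ and satisfies $\mathrm{TV}(P^{i,y},P^i)\le\varepsilon$.*

*Proof.* Let $\Gamma(y)$ be the convex hull of $\{\nabla f(y):f\in\mathcal F\}$. Choose a unit vector $\nu$ such that the cone generated by $\Gamma(x)$ contains $\{w:\langle\nu,w\rangle>0\}$. Put $A^i:=\mathbb E_{P^i}\nabla^2f(x)$. Since $\langle\nu,A^i\nu\rangle>0$, the vector $A^i\nu$ is interior to this cone.

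Take a simplex inside the cone that has $A^i\nu$ in its interior. Since $0\in\Gamma(x)$, every small enough positive multiple of this simplex lies in $\Gamma(x)$. So there are $\lambda,\rho>0$ with $\mathbb B(\lambda A^i\nu,2\rho)\subseteq\Gamma(x)$ for all $i$. On unit vectors, the support functions of $\Gamma(x)$ and $\Gamma(y)$ differ by at most $\ell\|x-y\|$. Therefore $\mathbb B(\lambda A^i\nu,\rho)\subseteq\Gamma(y)$ for all $y$ near $x$.

Take $\mathcal U:=\mathbb B(x-s\nu,s^2)$ with $s>0$ small. For $y\in\mathcal U$,
$$
b:=\mathbb E_{P^i}\nabla f(y)=-sA^i\nu+O(s^2).
$$
Thus $-\lambda b/s\in\Gamma(y)$, so it is the mean gradient at $y$ of some mixture $Q$. The mixture $(\lambda P^i+sQ)/(\lambda+s)$ is balanced at $y$, and its total variation distance from $P^i$ is at most $s/\lambda$. ∎

Fix a schedule at $x$ of length $K$ and value $v$. Let $(\Sigma(u),A(u))$ be its repeated schedule from Appendix B.1, with $\ell_x=\ell$, and let $W$ be its matrix path. Its finitely many pairs are realized by mixtures $P^1,\dots,P^k$ balanced at $x$. Let $i(t)$ be the index in use at time $u=t$.

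The repetitions grow geometrically, and each has a bounded number of switches. So, with constants depending on the schedule, $\sum_{s<t}A(s)=W(t)+O(\log t)$. For the same reason, replacing the integral in (5) by a sum costs $O(1)$, and
$$
\sum_{t=1}^T\operatorname{tr}\big(W(t)^{-1}\Sigma(t)\big)\ge\frac{v\log T}{\log(1+\ell K)}-O(1).
\tag{13}
$$

**The adversary.** Fix $\varepsilon>0$. Let $\mathcal U$ be given by Lemma B.2, and let $x'$ be its center. The first $N$ losses are deterministic, and their empirical frequencies tend to $P^{1,x'}$ as $N\to\infty$. Hence $y_N\to x'$.

For $t>N$, let $\mathcal E_t$ be the event that $y_N,\dots,y_{t-1}\in\mathcal U$. On $\mathcal E_t$, draw $f_t$ from $P^{i(t),y_{t-1}}$. Otherwise, draw it from any mixture balanced at $y_{t-1}$. One exists because $y_{t-1}\in\mathcal Z$. The resulting law of the losses does not depend on the player.

For $t>N$, the point $y_{t-1}$ minimizes the conditional expectation of $f_t$, so no player does better in expectation. By (7),
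$$
2V_T\ge\sum_{N<t\le T}\mathbb E\big[g_t^\top H_{t-1}^{-1}g_t\big]-O(N).
\tag{14}
$$

**The leader stays in $\mathcal U$.** For $t>N$, the vectors $H_{t-1}^{-1}g_t$ are martingale differences with total variance $O(1/N)$. The errors in (6) also sum to $O(1/N)$. By Doob's maximal inequality, we can fix $N$ so large that $\mathbb P(\mathcal E_t)\ge1-\varepsilon$ for all $t>N$.

**The regret follows the schedule.** Define
$$
Y_t:=\sum_{N<s<t}\Big(\nabla^2f_s(x)-\mathbb E\big[\nabla^2f_s(x)\mid f_1,\dots,f_{s-1}\big]\Big).
$$
This is a sum of bounded martingale differences, so $\mathbb E\|Y_t\|=O(\sqrt t)$. On $\mathcal E_t$,
$$
\mathbb E\big[g_tg_t^\top\mid f_1,\dots,f_{t-1}\big]=\Sigma(t)+O(\varepsilon),
\qquad
H_{t-1}=W(t)+Y_t+O(\varepsilon t+N+\log t).
$$
Both $H_{t-1}$ and $W(t)$ dominate $m(t-1)I$, so their inverses differ by $O(t^{-2})\,\|H_{t-1}-W(t)\|$. Consequently,
$$
\mathbb E\big[g_t^\top H_{t-1}^{-1}g_t\big]\ge\operatorname{tr}\big(W(t)^{-1}\Sigma(t)\big)-O\big(\varepsilon t^{-1}+Nt^{-2}+t^{-3/2}\big),
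$$
where the implicit constant is independent of $\varepsilon$ and $N$. With (13) and (14), this gives
$$
\liminf_{T\to\infty}\frac{2V_T}{\log T}\ge\frac v{\log(1+\ell K)}-O(\varepsilon).
$$
Let $\varepsilon\to0$, take the supremum over schedules and $K$, and apply Lemma 4.2. ∎

## C Proofs for Section 5

### C.1 Proof of Theorem 5.1 and Corollary 5.2

Let $P$ be a mixture. It is balanced at the minimizer $x$ of $\mathbb E_Pf$. Let $(\Sigma,A)\in\mathcal C(x)$ be its pair.

**Upper bound.** Under i.i.d. sampling from $P$,
$$
\mathbb E\|y_t-x\|\le\frac{\mathbb E\|\nabla F_t(x)\|}{mt}=O(t^{-1/2}).
$$
Since the Hessians are bounded and Lipschitz, it follows that $\mathbb E\|H_t-tA\|=O(\sqrt t)$. The conditional mean of $g_tg_t^\top$ is $\Sigma+O(\|y_{t-1}-x\|)$. Therefore
$$
\mathbb E\big[g_t^\top H_{t-1}^{-1}g_t\big]=\frac{\operatorname{tr}(A^{-1}\Sigma)}t+O(t^{-3/2}),
$$
uniformly in $P$. By (8), Algorithm 1 has expected regret at most $\frac12\kappa_{\rm iid}\log T+O(1)$.

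**Lower bound.** Suppose $P$ gives mass $p_i>0$ to $\phi_i$, and put $a_i:=\nabla\phi_i(x)$. We may assume $\Sigma\ne0$. For $\theta$ in a small ball around the origin in the range of $\Sigma$, set
$$
p_i(\theta):=p_i\,(1+\langle\theta,a_i\rangle).
$$
All matrices acting on $\theta$ below are restricted to that range. The Fisher information at the origin is $\mathcal J(0)=\Sigma$.

By the implicit function theorem, the minimizer $x(\theta)$ of $\sum_ip_i(\theta)\phi_i$ is continuously differentiable, with derivative $-A^{-1}\Sigma$ at the origin. In the notation of Lemma A.1, $\nabla\psi(\theta)=-\sum_ip_ia_i\,\phi_i(x(\theta))$. So $\psi$ is $C^2$ and $\nabla^2\psi(0)=\Sigma A^{-1}\Sigma$. Given $\varepsilon>0$, shrink the ball until $\nabla^2\psi\succeq(1-\varepsilon)\Sigma A^{-1}\Sigma$ and $\mathcal J\preceq(1+\varepsilon)\Sigma$ on it.

Take a prior with a smooth density that vanishes on the boundary and has a finite Fisher information matrix $\mathcal J_\pi$. For such a prior, the inequality of Van Trees (1968) states that
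$$
C_n:=\mathbb E\big[(\theta-\hat\theta_n)(\theta-\hat\theta_n)^\top\big]\succeq\big(n\,\mathbb E\mathcal J(\theta)+\mathcal J_\pi\big)^{-1}.
$$
Expand $\psi$ around the posterior mean. The linear term has mean zero, so
$$
\mathbb E\big[\psi(\theta)-\psi(\hat\theta_n)\big]\ge\frac{1-\varepsilon}2\operatorname{tr}\big(\Sigma A^{-1}\Sigma\,C_n\big)\ge\frac{1-\varepsilon-o(1)}{2(1+\varepsilon)\,n}\operatorname{tr}(A^{-1}\Sigma).
$$
Apply Lemma A.1, let $\varepsilon\to0$, and take the supremum over $P$.

**Comparison of the constants.** A constant schedule has value $\operatorname{tr}(A^{-1}\Sigma)\log K+O(1)$, so $\kappa\ge\kappa_{\rm iid}$. Also, $\operatorname{tr}(A^{-1}\Sigma)\le\kappa_{\rm iid}$ implies $\Sigma\preceq\kappa_{\rm iid}A$, so (3) gives $\kappa\le d\,\kappa_{\rm iid}$. This proves Theorem 5.1.

For Corollary 5.2, equality of the constants is immediate when $d=1$. If $A$ is constant on $\mathcal C(x)$, then $W(u)\succeq uA$. The integrand in (2) is then at most $\kappa_{\rm iid}/u$, and again $\kappa=\kappa_{\rm iid}$. Theorem 4.3(a) and $V_T\ge V_T^{\rm iid}$ give the limit. ∎

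### C.2 Proof of Theorem 5.3

Let $C:=(2d/\varepsilon)^2$. We will choose $\sigma\ge1$ large, and then $\beta\ge1$ large. For $j=1,\dots,d$, let $A_j$ be the diagonal matrix with
$$
(A_j)_{ii}:=\begin{cases}C\sigma&\text{if }i<j,\\1&\text{if }i=j,\\1/\sigma&\text{if }i>j.\end{cases}
$$
The class consists of the $2d$ functions
$$
f_{j,\pm}(x):=\tfrac12x^\top A_jx\pm\langle e_j,x\rangle+\beta\|x\|^4 .
$$
Take the inner product of the stationarity equation of any mixture with $x$. This shows that its minimizer over $\mathbb R^d$ satisfies $\|x\|\le(4\beta)^{-1/3}<1$. Hence the class is regular on the unit ball.

**The adversarial constant.** The gradients at the origin are the vectors $\pm e_j$, so the origin is not a corner. The uniform mixture of $f_{j,+}$ and $f_{j,-}$ gives $(e_je_j^\top,A_j)\in\mathcal C(0)$. Use these pairs in the order $j=1,\dots,d$, each for time $\sigma$.

When phase $j$ begins, $W_{jj}=j\le d$. So this phase contributes at least $\log(1+\sigma/d)$ to (2). Lemma 4.2, with $K=d\sigma$ and $\ell_0=C\sigma$, gives
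$$
\kappa(0)\ge\frac{d\log(1+\sigma/d)}{\log(1+dC\sigma^2)}.
$$
The right side does not depend on $\beta$, and it tends to $d/2$ as $\sigma\to\infty$. Fix $\sigma$ so that it is at least $(1-\varepsilon)d/2$. Theorem 4.3(b) now gives the bound on $V_T$.

**The i.i.d. constant.** Let $P$ be balanced at $x$, with pair $(\Sigma,A)$. Let $w_j$ be its total mass on $f_{j,+}$ and $f_{j,-}$. The quartic term is common to all losses, so $\Sigma$ is the covariance of the random vector $A_jx\pm e_j$. Bounding this covariance by the second moment gives
$$
\Sigma\preceq\operatorname{diag}(w)+O(\beta^{-1/3})I,
\qquad\text{while}\qquad
A\succeq\sum_jw_jA_j .
$$
Here the constants depend only on $d$, $C$ and $\sigma$. Hence
$$
\operatorname{tr}(A^{-1}\Sigma)\le\sum_{i=1}^dq_i+O(\beta^{-1/3}),
\qquad
q_i:=\frac{w_i}{\sum_jw_j(A_j)_{ii}}\le1 .
$$
For $i\ne j$ with $w_i,w_j>0$,
$$
q_iq_j\le\frac{w_i}{w_j(A_j)_{ii}}\cdot\frac{w_j}{w_i(A_i)_{jj}}=\frac1C .
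$$
So at most one $q_i$ exceeds $C^{-1/2}$, and $\sum_iq_i\le1+dC^{-1/2}=1+\varepsilon/2$. For large $\beta$ we obtain $\kappa_{\rm iid}\le1+\varepsilon$. The pair $(e_1e_1^\top,A_1)$ shows that $\kappa_{\rm iid}\ge1$. Theorem 5.1 completes the proof. ∎

### C.3 Proof of Corollary 5.4

List the losses of Theorem 5.3 as $\phi_1,\dots,\phi_{2d}$. On the product of the unit balls of $\mathbb R^d$ and $\mathbb R^{2d}$, consider the regular class
$$
\tilde\phi_i(x,z):=\phi_i(x)+\tfrac12\|z\|^2-\sqrt\varepsilon\,z_i,\qquad i=1,\dots,2d .
$$
A mixture $p$ can be balanced at $(x,z)$ only if $z=\sqrt\varepsilon\,p$. Thus each nonempty set $\mathcal C(x,z)$ is a single pair, and Corollary 5.2 gives $\kappa=\kappa_{\rm iid}$. The Hessians are block diagonal, and the new block adds at most $\varepsilon$ to $\operatorname{tr}(A^{-1}\Sigma)$. Hence $\kappa\le1+2\varepsilon$, and Theorem 4.3(a) gives the bound for Algorithm 1.

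FTL acts separately on the two factors, so its regret is the sum of its regrets on them. Its regret on the second factor is nonnegative, since it equals $\sum_t(F_t(y_{t-1})-F_t(y_t))$ for that factor. Its worst-case regret on the first factor is at least the minimax regret of the class in Theorem 5.3. ∎
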